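# How local can local unanimity be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhang (2025) characterize the Top Trading Cycles (TTC) mechanism by local unanimity together with either strategy-proofness or consistency. We ask which coalitions the axiom has to cover. Preferences are strict, and any two objects can be ranked first and second. With a fixed population of $n\ge3$ agents, exactly $2^{(n-1)!}$ strategy-proof mechanisms respect the unanimity of every proper coalition, and we describe them all. With variable populations and at least five potential agents, TTC is the only individually rational, strategy-proof and consistent mechanism that is unanimous in two-agent markets. The bound is sharp: exactly two mechanisms satisfy these axioms with four potential agents, and exactly four do with three.

**Keywords:** housing market model; top trading cycles; local unanimity; strategy-proofness; consistency

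**JEL Classification:** C71, C78, D47

## 1 Introduction

In the housing market model of Shapley and Scarf (1974), each agent owns one indivisible object and may trade it for another. A mechanism is *locally unanimous* if, whenever the members of a coalition can all obtain their first choices by trading among themselves, they do obtain them. Hu and Zhang (2025) show that this axiom singles out the Top Trading Cycles (TTC) mechanism in two ways: together with strategy-proofness on domains satisfying *Top-two Richness*, and together with consistency when the population varies.

The axiom speaks for coalitions of every size. Two agents who want each other's objects will easily find out and complain if they are not allowed to swap. Twenty agents whose first choices form a cycle may never learn of it. We therefore ask whether the claims of large coalitions have to be assumed, or whether they follow from those of small ones. We answer the question for deterministic mechanisms on strict preference domains satisfying Top-two Richness.

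Under strategy-proofness alone, they have to be assumed. Theorem 1 takes any set of trading cycles of length at least two and constructs an individually rational and strategy-proof mechanism that violates local unanimity on exactly those cycles. The mechanism sometimes replaces a trade of first choices by a trade of second choices, depending on whether the graph of second choices is connected. Theorem 2 shows that this construction is the only possibility when just the grand coalition is left unprotected. With $n\ge3$ agents, it gives exactly $2^{(n-1)!}$ mechanisms.

Under consistency alone, the grand coalition cannot be left out either. The two axioms together behave very differently. Theorem 3, our main result, shows that with at least five potential agents, an individually rational, strategy-proof and consistent mechanism is TTC as soon as *two agents who are alone in the market swap when both want to*. With four potential agents there is exactly one other such mechanism, which is related to the stable roommates problem. With three there are exactly three others.

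Theorem 4 applies this result to two classical characterizations. On the unrestricted strict domain with at least five potential agents, consistency can take the place of non-bossiness in the theorems of Takamiya (2001) and Miyagawa (2002). With three or four it cannot.

Section 2 presents the model, and Section 3 defines the weakened axioms. Section 4 treats a fixed population, Section 5 treats variable populations, and Section 6 gives the application.

**Related literature.** Ma (1994) characterizes TTC by individual rationality, strategy-proofness and Pareto efficiency. Ekici (2024) weakens the last axiom to pair efficiency, and Goel and Tamura (2026) find the domains on which these two results hold. Theorem 3 adds consistency but asks for efficiency only in two-agent markets. Ehlers (2014) uses consistency under weak preferences, alongside non-bossiness and weak efficiency in every market. Takamiya (2006) combines consistency and unanimity when objects are collectively owned.

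Apart from Hu and Zhang (2025), the closest paper is Ekici and Yenmez (2026a). They characterize TTC by strategy-proofness, local unanimity for individuals and pairs, and an axiom on first and second choices called top2-top rationality. They show that this last axiom is indispensable even with three agents, so it is known that strategy-proofness and unanimity for individuals and pairs do not suffice. We show that unanimity for all proper coalitions does not suffice for any $n\ge3$, and we find every mechanism that remains. Ekici and Yenmez (2026b) obtain a related failure of uniqueness when the graph of permitted exchanges has an even hole. Profiles in which each agent on a cycle ranks his successor first and his predecessor second appear in both papers, and we use them too.

Kamada and Yasuda (2025) introduce unanimity for cycles of length at most $k$. For $2\le k<n$, they prove it incompatible with strategy-proofness when longer cycles are infeasible. Here longer cycles remain feasible and are merely unprotected.

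Some of our tools come from other areas. The trade of second choices resembles a rotation in Irving's (1985) roommates algorithm, and the pruning in Proposition 1 is the first phase of that algorithm. The cyclic triangles there are the smallest nontrivial odd parties of Tan (1991). The switching argument in Lemma 2 is akin to the walk on spanning trees of Broder (1989) and Aldous (1990).

## 2 The housing market model

Let $I=\{1,\dots,n\}$, with $n\ge3$, be the set of agents. Agent $i$ owns object $o_i$. Write $O_J=\{o_i:i\in J\}$ and $O=O_I$. Each agent reports a linear order $\succ_i$ of $O$ from a common domain $\mathcal D$, and $\succsim_i$ is its weak version. An allocation is a bijection from $I$ to $O$. A mechanism $\psi$ selects an allocation at every profile $\succ\in\mathcal D^n$.

The domain satisfies **Top-two Richness** if, for all distinct $a,b\in I$, some preference in it ranks $o_a$ first and $o_b$ second. We write $[a,b]$ for any such preference. Nothing is assumed about its lower ranks.

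A mechanism $\psi$ is:

- **individually rational** if $\psi_i(\succ)\succsim_i o_i$ for all $i$ and $\succ$;
- **strategy-proof** if $\psi_i(\succ)\succsim_i\psi_i(\succ_i',\succ_{-i})$ for all $i$, $\succ$ and $\succ_i'$;
- **unanimous** if everyone receives his first choice whenever all first choices are distinct.

Given the reports of the others, an agent *can obtain* an object if some report of his gives it to him. Strategy-proofness says that he always receives the best object he can obtain.

A **cycle** $C=(i_1,\dots,i_m)$ is a cyclically ordered list of $m\ge1$ distinct agents. We also write $C$ for its set of members, and $s(i)$ for the successor of $i$. An allocation **executes** $C$ if each member $i$ receives $o_{s(i)}$. The cycle is a **top cycle** at a profile if each member $i$ ranks $o_{s(i)}$ first.

In **TTC**, every remaining agent points to the owner of his favorite remaining object, a cycle of pointers is executed and removed, and this is repeated until nobody remains. It is standard that the outcome does not depend on the order in which cycles are removed, and that TTC has the three properties above.

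## 3 Local unanimity for small coalitions

**Definition 1.** A mechanism **honors** a cycle $C$ if it executes $C$ whenever $C$ is a top cycle. It is **$k$-locally unanimous** if it honors every cycle of length at most $k$.

A coalition can give all its members their first choices exactly when it is a union of top cycles. So $k$-local unanimity is local unanimity restricted to coalitions of at most $k$ agents. In particular, $(n-1)$-local unanimity covers exactly the proper coalitions. Under Top-two Richness, a strategy-proof and 1-locally unanimous mechanism is individually rational, since every agent can obtain his endowment.

A member $i$ of a cycle of length at least two is **short** if he reports $[s(i),i]$. If all members are short, individual rationality leaves two possibilities: the cycle is executed, or all members keep their endowments.

The next lemma isolates the argument behind Theorem 2 of Hu and Zhang (2025).

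**Lemma 1.** *Let $\psi$ be individually rational and strategy-proof, and let $C$ have length at least two. Fix the reports outside $C$. Let $R\subseteq O\setminus O_C$ be a possibly empty set of objects that no member of $C$ receives, whatever the members report. If $C$ is executed at some profile where all members are short, then it is executed whenever each member $i$ ranks $o_{s(i)}$ first in $O\setminus R$.*

**Proof.** Let the agents in $T\subseteq C$ use the target reports and the other members use the given short reports. We show by induction on $|T|$ that $C$ is executed. The case $T=\emptyset$ is the hypothesis.

If $T\ne\emptyset$, each $i\in T$ can obtain $o_{s(i)}$ by returning to his short report, and can obtain nothing better. So he receives it. A short member whose endowment goes to someone else receives his first choice, by individual rationality. Going around the cycle from a member of $T$, we see that $C$ is executed. ∎

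## 4 Strategy-proof mechanisms with a fixed population

### 4.1 Trading second choices

Let $C$ be a cycle of length at least two that TTC executes at a given profile. Each member $i$ ranks $o_{s(i)}$ first in $O_C$. Define $\sigma(i)\in C\setminus\{i\}$ by requiring that $o_{s(\sigma(i))}$ be his second choice in $O_C$. In words, $\sigma(i)$ is the member whom $i$ would displace by taking that second choice.

The arcs $i\to\sigma(i)$ form the **second-choice graph** of $C$. We call its directed cycles **circuits**. Every vertex has one outgoing arc, so each connected component (ignoring directions) contains exactly one circuit.

Call $C$ **terminal** if no agent outside $C$ prefers an object in $O_C$ to his TTC assignment.

**Definition 2.** Let $\mathcal V$ be a set of cycles of length at least two. The mechanism $TTC^{\mathcal V}$ starts from the TTC allocation. For each of its cycles $C$ that belongs to $\mathcal V$, is terminal, and has a connected second-choice graph, the agents on the circuit receive their second choices in $O_C$. All other agents receive their TTC assignments.

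This is an allocation, because the agents on a circuit merely permute their TTC assignments.

**Example 1.** Let $n=4$ and $\mathcal V=\{(1,2,3,4)\}$. Consider the two profiles below, of which only the top two ranks are shown.

$$
\begin{array}{cccc}
\succ_1&\succ_2&\succ_3&\succ_4\\\hline
o_2&o_3&o_4&o_1\\
\underline{o_3}&\underline{o_1}&\underline{o_2}&\underline{o_4}
\end{array}
\qquad\qquad
\begin{array}{cccc}
\succ_1&\succ'_2&\succ'_3&\succ_4\\\hline
\underline{o_2}&\underline{o_3}&\underline{o_4}&\underline{o_1}\\
o_3&o_2&o_1&o_4
\end{array}
$$

On the left, the second-choice graph is the single circuit $1\to2\to4\to3\to1$. On the right, it has two components, $\{1,2\}$ and $\{3,4\}$. The outcomes of $TTC^{\mathcal V}$ are underlined.

### 4.2 Main results

**Theorem 1.** *On any domain satisfying Top-two Richness, and for any set $\mathcal V$ of cycles of length at least two, $TTC^{\mathcal V}$ is individually rational and strategy-proof, and it honors exactly the cycles outside $\mathcal V$.*

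**Proof.** Fix $i$ and $\succ_{-i}$. Run TTC, removing only cycles that do not contain $i$, for as long as possible. Let $S\ni i$ be the remaining set, which does not depend on $\succ_i$. The pointers of the other agents in $S$ all lead to $i$. So TTC gives $i$ his best object in $O_S$.

Suppose that, for some report, $i$ belongs to a terminal cycle $C\in\mathcal V$. Then $C\subseteq S$. If $C\neq S$, some agent in $S\setminus C$ points to a member of $C$. He prefers that member's endowment to his TTC assignment, contradicting terminality. Hence $C=S$, and the pointers of the others form a single path from $s(i)$ to $i$. In particular, $\succ_{-i}$ determines $C$.

In this situation, TTC executes $C$ exactly when $i$'s best object in $O_S$ is $o_{s(i)}$. The cycle is then terminal, since every agent outside $S$ chose his object while $O_S$ was available. Moreover, the second-choice graph is connected with $i$ on its circuit if and only if the arcs of all other members lead to $i$. This last condition depends only on $\succ_{-i}$.

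Thus, given $\succ_{-i}$, either $i$ always receives his best object in $O_S$, or he always receives his best object in $O_S\setminus\{o_{s(i)}\}$. Both sets contain $o_i$. This proves strategy-proofness and individual rationality.

A top cycle outside $\mathcal V$ is executed by construction. For $C\in\mathcal V$, let its members be short and let everyone else rank his endowment first. Then $C$ is terminal and $\sigma=s^{-1}$, so all members keep their endowments. ∎

We next show that, for cycles through all agents, there is no other construction. Suppose that such a cycle is a top cycle and that everyone receives his first or second choice. Call those who receive their second choice **losers**. If $i$ is a loser, so is $\sigma(i)$, whose first choice he takes. Distinct losers take distinct objects. Hence $\sigma$ permutes the losers, and

$$\text{the set of losers is a union of circuits.}\tag{1}$$

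**Lemma 2.** *On a domain satisfying Top-two Richness, let $\psi$ be strategy-proof and $(n-1)$-locally unanimous, and let $C$ have length $n$. On the set of profiles where $C$ is a top cycle, either $\psi=TTC$ or $\psi=TTC^{\{C\}}$.*

**Proof.** At such a profile, an agent who moves any other object to the top of his report closes a top cycle of length less than $n$. So he can obtain that object. Everyone therefore receives his first or second choice, and (1) applies. By strategy-proofness, a loser remains a loser if he changes his report but keeps its first choice. By Top-two Richness, he can in this way direct his arc to any other agent.

Suppose the second-choice graph is disconnected and $i$ is a loser. Let $i$ direct his arc into another component. He is still a loser but lies on no circuit, contradicting (1). So there are no losers at disconnected profiles. At a connected profile, the set of losers is empty or equals the unique circuit.

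It remains to show that if one profile has a loser, then so does every connected profile $\succ^*$. Choose an agent on the circuit of $\succ^*$, and list the agents as $i_1,\dots,i_n$ in decreasing order of directed distance to him. For $t<n$, the arc of $i_t$ at $\succ^*$ goes to a later agent in the list.

Suppose we have a profile with a loser at which $i_1,\dots,i_{t-1}$ report as in $\succ^*$. For $t=1$ this is the hypothesis. The arcs of these agents contain no circuit, so by (1) some loser $j$ is not among them. If $j\ne i_t$, let $j$ direct his arc to $i_t$. In either case $i_t$ is now a loser, and he remains one when he switches to $\succ^*_{i_t}$. After step $t=n$, we have reached $\succ^*$ and there is a loser. ∎

**Theorem 2.** *On any domain satisfying Top-two Richness, a mechanism is strategy-proof and $(n-1)$-locally unanimous if and only if it is $TTC^{\mathcal V}$ for a set $\mathcal V$ of cycles of length $n$. There are exactly $2^{(n-1)!}$ such mechanisms.*

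**Proof.** Theorem 1 gives the "if" part and shows that different sets $\mathcal V$ give different mechanisms. There are $(n-1)!$ cycles of length $n$.

Conversely, let $\psi$ satisfy the two axioms. By Lemma 2, it suffices to show that $\psi(\succ)=TTC(\succ)$ when $\succ$ has no top cycle of length $n$. Let $C_1,\dots,C_r$ be the cycles that TTC removes at $\succ$, in order. All have length less than $n$.

We show by induction that $\psi$ executes $C_t$ whenever the members of $C_1,\dots,C_t$ report as in $\succ$. By the induction hypothesis, the objects of $C_1,\dots,C_{t-1}$ are unavailable to the members of $C_t$, whatever those members report. If $C_t$ has length one, individual rationality gives the claim. Otherwise $C_t$, being honored, is executed when its members are short, and Lemma 1 gives the claim. ∎

## 5 Characterization of TTC with variable populations

Now $I$ is the set of potential agents, and every nonempty $J\subseteq I$ is a **market**, with a domain $\mathcal D_J$ of linear orders of $O_J$. The domain is **consistent** if restricting a preference in $\mathcal D_J$ to $O_K$, for nonempty $K\subseteq J$, gives a preference in $\mathcal D_K$. *Throughout this section, the domain is consistent and satisfies Top-two Richness in every market.*

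A mechanism selects an allocation at every profile of every market. The earlier properties, including that of honoring a cycle, are required market by market. A mechanism is **consistent** if, whenever it assigns the objects $O_K$ to the agents $K\subseteq J$, it gives these agents the same assignments in market $K$ at their restricted preferences. TTC is consistent.

### 5.1 An exceptional mechanism

Fix a profile, and use its restrictions in all smaller markets. By recursion on the size of $J$, let $\varphi_i(J)$ be $i$'s best object in

$$B_i(J)=\{o_i\}\cup\{o_j:\ j\in J-i,\ \ o_i\succ_j\varphi_j(J-i)\},$$

where $J-i$ means $J\setminus\{i\}$. Thus $i$ may take the object of anyone who prefers $o_i$ to what he would receive in $i$'s absence. It is not evident that different agents take different objects.

**Proposition 1.** *For $n\in\{3,4\}$, $\varphi$ is a mechanism. It is individually rational, strategy-proof, consistent, and unanimous in two-agent markets, and it differs from TTC.*

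**Proof.** The set $B_i(J)$ contains $o_i$ and does not depend on $\succ_i$. This gives individual rationality and strategy-proofness. In two-agent markets, $\varphi$ is TTC. We must check that $\varphi$ yields allocations, is consistent, and differs from TTC.

Let $G$ be the graph that joins two agents when each prefers the other's endowment to his own. For a spanning subgraph $H$ of $G$, define $B^H$ and $\varphi^H$ by the same recursion, with $j$ restricted to the neighbors of $i$ in $H$. By induction, $\varphi^G=\varphi$. Agents rank their neighbors by their endowments. The definition implies that

$$\text{if $i$ is $j$'s favorite neighbor in $K$, then } o_j\in B_i^H(K).\tag{2}$$

An edge *blocks* an assignment if both endpoints strictly prefer each other's endowments to their assignments. In a *matching* of $H$, the endpoints of some disjoint edges swap and everyone else keeps his endowment. A matching is *stable* if no edge of $H$ blocks it. A triangle is *cyclic* if its members' favorite neighbors within it form a cycle of length three.

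**Step 1: at most three agents.** If $H$ restricted to $K$ has no edge, nobody trades. Otherwise, following favorite neighbors leads to two mutual favorites or to a cyclic triangle.

Two mutual favorites swap under $\varphi^H$, by (2). They also swap in the absence of a third agent, who therefore keeps his endowment. This is the unique stable matching.

A cyclic triangle has no stable matching, since an unmatched agent blocks with the agent whose favorite he is. In $i$'s absence the other two swap, and only the one whose favorite is $i$ prefers $o_i$ to that outcome. So $\varphi^H$ gives each agent the endowment of his *less* preferred neighbor. In particular, $\varphi\ne TTC$.

We record a consequence:

$$\text{if $|K|=3$ and $\varphi_i^H(K)\succ_i o_k$ for a neighbor $k\in K$ of $i$, then deleting $ik$ leaves $\varphi^H(K)$ unchanged.}\tag{3}$$

Indeed, $K$ is then not a cyclic triangle. So $\varphi^H(K)$ is a stable matching that does not use $ik$, and it remains stable after the deletion.

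**Step 2: pruning.** Let $J=\{i,j,k,l\}$. Suppose that $i$ is $j$'s favorite neighbor, and that $k$ is a neighbor whom $i$ ranks below $j$. We claim that deleting $ik$ does not change $\varphi^H(J)$.

By (2), $i$ receives an object at least as good as $o_j$ in every market containing both $i$ and $j$. We check the four agents in turn.

- The set $B_i^H(J)$ loses at most $o_k$, which $i$ does not choose.
- The set $B_k^H(J)$ is unchanged, since it did not contain $o_i$.
- The set $B_l^H(J)$ is unchanged, by (3) applied to $J-l$.
- If $\varphi_i^H(J-j)\succ_i o_j$, then $B_j^H(J)$ is unchanged, by (3) applied to $J-j$. Otherwise $o_i\in B_j^H(J)$. This remains true after the deletion, which can only shrink $B_i^H(J-j)$. So $j$ receives $o_i$ both before and after.

**Step 3: four agents.** Starting from $G$, prune until no deletion is possible, and call the result $H$. Every non-isolated agent is now the least preferred neighbor of his favorite neighbor. Hence favorite neighbors form a permutation of the non-isolated agents, and two mutual favorites have no other neighbors. There are three cases.

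If $H$ consists of disjoint edges and isolated agents, the endpoints of each edge swap. If $H$ is a cyclic triangle and an isolated agent, the triangle is treated as in Step 1.

Otherwise the favorites form a cycle $(1,2,3,4)$, and $H$ may also contain diagonals. Counting modulo 4, agent $i$ ranks $i+1$ first and $i+3$ last among his neighbors. Apply Step 1 to $J-i$.

- If the diagonal $\{i+1,i+3\}$ is absent, then $i+2$ and $i+3$ swap and $i+1$ keeps his endowment. Hence $\varphi_i(J)=o_{i+1}$.
- If it is present, $J-i$ is a cyclic triangle in which $i+1,i+2,i+3$ receive $o_{i+3},o_{i+1},o_{i+2}$, respectively. Hence $\varphi_i(J)=o_{i+2}$ if $i+2$ is a neighbor of $i$, and $\varphi_i(J)=o_{i+3}$ otherwise.

Up to relabeling, the outcomes are as follows.

| Diagonals in $H$ | Cycles executed |
|---|---|
| none | $(1,2,3,4)$ |
| $\{1,3\}$ only | $(1,2)$ and $(3,4)$ |
| both | $(1,3)$ and $(2,4)$ |

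In all cases $\varphi(J)$ is an allocation that no edge of $H$ blocks. A deleted edge $ik$ does not block it either, because $\varphi_i(J)\succ_i o_k$.

**Step 4: consistency.** Suppose $\varphi(J)$ assigns $O_K$ to a proper subset $K$. If its restriction to $K$ is a matching, that matching is stable by Step 1 or Step 3, so it equals $\varphi(K)$ by Step 1. Otherwise $K$ is the cyclic triangle of Step 3, and Step 1 again gives the same assignments. ∎

### 5.2 Main result

**Theorem 3.** *On any consistent domain satisfying Top-two Richness in every market, consider the mechanisms that are individually rational, strategy-proof, consistent, and unanimous in two-agent markets.*

1. *If $n\ge5$, the only one is TTC.*
2. *If $n=4$, there are exactly two: TTC and $\varphi$.*
3. *If $n=3$, there are exactly four: the mechanisms $TTC^{\mathcal V}$, where $\mathcal V$ is a set of cycles of length three.*

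We prepare the proof with four lemmas. Say that a mechanism **vetoes** a cycle of length at least two if, in every market containing its members, they keep their endowments whenever they are all short. A cycle of length $m$ is called an $m$-cycle.

**Lemma 3.** *An individually rational, strategy-proof and consistent mechanism either honors or vetoes each cycle of length at least two. Two such mechanisms that veto the same cycles are equal.*

**Proof.** Call a profile short if all members of $C$ are short. At such a profile, the members of $C$ receive $O_C$. Suppose $C$ is executed at one short profile in some market. By consistency, it is executed at a short profile in market $C$, and by Lemma 1, at all of them. By consistency again, it is executed at every short profile in every market. Lemma 1 now shows that $C$ is honored.

Let $\psi$ and $\psi'$ veto the same cycles, and fix a market. We use induction on the number of agents who rank their endowments below second place. Such an agent $i$ can obtain $o_j\ne o_i$ if and only if he receives it when reporting $[j,i]$. By the induction hypothesis, he can obtain the same objects under both mechanisms, so he receives the same object. An agent who ranks his endowment first keeps it under both.

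Hence any agent $i$ who is treated differently ranks his endowment second. Say he receives his first choice under $\psi$ and keeps $o_i$ under $\psi'$. The agent who receives $o_i$ under $\psi$ is then also treated differently, and in the same way. Continuing backward, we find a cycle of short agents that $\psi$ executes and $\psi'$ does not. This contradicts the first part, since the mechanisms veto the same cycles. The argument also covers the base case. ∎

In the next three lemmas, $\psi$ satisfies the four axioms of Theorem 3. By Lemma 3 it honors every 2-cycle. Therefore

$$\text{an agent can obtain the endowment of anyone who ranks his endowment first.}\tag{4}$$

The labels of the agents in these lemmas are arbitrary.

**Lemma 4.** *Let $m\ge4$. If $\psi$ honors $(1,3,4,\dots,m)$, then it honors $(1,2,3,\dots,m)$.*

**Proof.** Suppose the longer cycle is vetoed. In market $\{1,\dots,m\}$, start with all its members short, so that nobody trades. We change three reports in succession, keeping all first choices. Throughout, agent 1 can obtain $o_3$ through the honored cycle. By (4), agent 2 can obtain $o_1$ and agent 3 can obtain $o_2$.

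First let 1 report $[2,3]$. He cannot obtain $o_2$, so he receives $o_3$. Thus 2 does not receive $o_3$.

Next let 2 report $[3,1]$. He still does not receive $o_3$, so he receives $o_1$. By individual rationality, agents $m,m-1,\dots,3$ keep their endowments.

Finally let 3 report $[4,2]$. He still does not receive $o_4$, so he receives $o_2$. It follows that 1 receives $o_3$ and 2 receives $o_1$.

By consistency, these three assignments persist in market $\{1,2,3\}$. There $(2,3)$ is a top cycle, yet 2 receives $o_1$. This is a contradiction. ∎

**Lemma 5.** *Let $n\ge4$. If $\psi$ vetoes $(1,2,3)$, then it vetoes $(1,4,2,3)$.*

**Proof.** A second-choice graph on three agents is always connected, because a circuit has at least two vertices. So by Lemma 2, in market $\{1,2,3\}$ the cycle $(1,2,3)$ is never executed when it is a top cycle.

Consider market $\{1,2,3,4\}$, where 3 reports $[1,3]$ and 4 reports $[2,4]$ throughout.

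Let 1 report $[2,1]$ and 2 report $[3,1]$. Because of the veto, 2 cannot obtain $o_3$. By (4) he receives $o_1$, and so 1 receives $o_2$.

Let 1 switch to $[2,4]$. He still receives $o_2$, so 4 keeps $o_4$. By consistency and the first paragraph, 2 does not receive $o_3$.

Let 2 switch to $[3,2]$. He still does not receive $o_3$, so he keeps $o_2$, and 4 keeps $o_4$. Agent 1 receives neither of his first two choices and therefore cannot obtain $o_4$. Since ranking $o_4$ first would make $(1,4,2,3)$ a top cycle, this cycle is not honored. ∎

**Lemma 6.** *If $n\ge5$, then $\psi$ honors some 4-cycle.*

**Proof.** Suppose all 4-cycles are vetoed. Take a five-agent market and any preference $\succ^*$ in its domain. Label the agents $1,\dots,5$ so that the first three choices of $\succ^*$ are $o_2,o_5,o_4$, in that order.

**Step 1.** Consider the cycle $(1,2,3,4)$ in market $\{1,2,3,4\}$. Counting modulo 4, call $i$ *long* if he reports $[i+1,i-1]$. If every agent is short or long, then by (4) everyone receives his first or second choice. We have $\sigma(i)=i-1$ for a short agent and $\sigma(i)=i-2$ for a long one.

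Starting from any short profile, let agents 2, 3 and 4 become long in turn. Each is a loser just before his switch and so remains one. Each second-choice graph has a single circuit, so (1) determines the losers:

| Long agents | none | $2$ | $2,3$ | $2,3,4$ |
|---|---|---|---|---|
| Losers | $1,2,3,4$ | $2,3,4$ | $1,3,4$ | $2,4$ |

In the last column, agents 1 and 2 swap. The same argument applies after rotating the labels, which proves (a) below. Strategy-proofness then gives (b).

(a) If one agent is short and the others are long, the short agent swaps with his successor.

(b) If all four agents are long, each receives his first choice.

**Step 2.** In the five-agent market, consider the profile

$$\succ_1=\succ^*,\quad \succ_2=[3,1],\quad \succ_3=[4,2],\quad \succ_4=[1,3],\quad \succ_5=[1,5].$$

Suppose 1 reports $[2,1]$ instead. By (4) and individual rationality, everyone receives his first or second choice, so 5 keeps $o_5$. By consistency and (a), agent 1 receives $o_2$.

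By strategy-proofness, 1 also receives $o_2$ at $\succ$. By (4), none of 2, 3 and 4 receives $o_5$, so again 5 keeps it. Once $o_5$ is removed, agent 1 is long. By consistency and (b), agent 4 receives $o_1$.

Now let 4 report $[1,4]$, with the others reporting as in $\succ$. He still receives $o_1$, so 5 keeps $o_5$. By consistency and (a), agent 1 receives $o_4$. But by (4), agent 1 can obtain $o_5$, which he prefers. This contradicts strategy-proofness. ∎

**Proof of Theorem 3.** TTC satisfies the axioms and vetoes no cycle. Let $\psi$ satisfy the axioms, and suppose first that $n\ge4$.

By Lemmas 4 and 5, a 3-cycle has the same status, honored or vetoed, as any 4-cycle obtained from it by inserting an agent. Passing from $(a,b,c)$ to $(a,d,b,c)$ and then to $(d,b,c)$, we see that replacing a member of a 3-cycle by an outsider preserves its status. Such replacements reach every set of three agents. They also reverse orientation, as in

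$$(1,2,3),\quad(4,2,3),\quad(4,1,3),\quad(2,1,3).$$

So all 3-cycles and 4-cycles have the same status. If they are honored, Lemma 4 shows by induction on length that every cycle is honored, and $\psi=TTC$ by Lemma 3.

For $n\ge5$, Lemma 6 excludes the other case. This proves part 1. For $n=4$, Lemma 3 leaves at most one other mechanism, and Proposition 1 supplies it. This proves part 2.

For $n=3$, Theorem 2 shows that the four listed mechanisms are the only candidates, and they satisfy all axioms except possibly consistency. At each profile of the grand market, each of them agrees with TTC or with $\varphi$. Indeed, $\varphi$ honors neither 3-cycle, so it is the candidate whose set $\mathcal V$ contains both. Since TTC and $\varphi$ are consistent and agree in smaller markets, all four candidates are consistent. ∎

### 5.3 Independence of axioms

Let $n\ge5$. Each mechanism below differs from TTC and satisfies all axioms of Theorem 3 except the one named.

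- (Unanimity in two-agent markets) Use the no-trade mechanism, under which everyone always keeps his endowment.
- (Individual rationality) Use TTC in markets with at most two agents. In each larger market, execute a fixed cycle through all its agents. Consistency holds because no proper subset of such a market receives its own endowments.
- (Consistency) Use $TTC^{\{C\}}$ for an $n$-cycle $C$.
- (Strategy-proofness) Use TTC, except that nobody trades at one profile where all members of an $n$-cycle are short. This is consistent because TTC selects no trade at every proper restriction of that profile.

The last two mechanisms are $(n-1)$-locally unanimous. So if either strategy-proofness or consistency is dropped, even protecting all coalitions of fewer than $n$ agents does not restore the characterization.

## 6 Consistency in place of non-bossiness

We now allow all strict preferences in every market. A mechanism is **onto** if every allocation of the grand market is selected at some profile. It is **anonymous** if renaming the agents, together with their endowments, renames the outcome accordingly. It is **non-bossy** if no agent can change the allocation without changing his own assignment.

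Among individually rational, strategy-proof and non-bossy mechanisms, Takamiya (2001) shows that only TTC is onto, and Miyagawa (2002) shows that only TTC and no trade are anonymous. Both conclusions hold with consistency instead of non-bossiness, provided there are enough agents.

**Theorem 4.** *On the unrestricted strict domain with $n\ge5$, let $\psi$ be individually rational, strategy-proof and consistent.*

1. *If $\psi$ is onto, it is TTC.*
2. *If $\psi$ is anonymous, it is TTC or the no-trade mechanism.*

*Both statements fail for $n\in\{3,4\}$.*

**Proof.** (1) Any two agents swap at some profile. By consistency they swap in their two-agent market, and by individual rationality this happens at the profile where both want to. So $\psi$ is unanimous in two-agent markets, and Theorem 3 applies.

(2) By anonymity, cycles of equal length have the same status. If the 2-cycles are honored, Theorem 3 applies. If all cycles of length at least two are vetoed, $\psi$ is the no-trade mechanism by Lemma 3. Otherwise there is $m\ge3$ such that all $m$-cycles are honored and all cycles of lengths $2,\dots,m-1$ are vetoed. We derive a contradiction.

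In market $\{1,\dots,m\}$, let each $i$ with $3\le i<m$ report $[i+1,i]$. Write $\langle x\mid y\mid z\rangle$ for the profile in which $x,y,z$ list, in order, the owners of the objects that agents $1,2,m$ rank above their endowments. The lower ranks are fixed arbitrarily for each list. The cycles $(1,2)$ and $(1,3,\dots,m)$ are vetoed, while $(1,2,3,\dots,m)$ and $(2,1,3,\dots,m)$ are honored.

(i) At $\langle2\mid1,3\mid1\rangle$, agent 2 can obtain $o_3$ but not $o_1$. So he receives $o_3$, and $o_2$ goes to 1.

(ii) At $\langle2,3\mid1\mid1\rangle$, agent 1 can obtain neither $o_2$ nor $o_3$. So he keeps $o_1$.

(iii) At $\langle2,3\mid1,3\mid1\rangle$, agent 1 receives $o_2$ by (i), and 2 does not receive $o_1$ by (ii). So $m$ receives $o_1$.

(iv) At $\langle2,3\mid1\mid2\rangle$, agent 1 can obtain $o_3$ but not $o_2$. So he receives $o_3$, and individual rationality forces $m$ to receive $o_2$.

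(v) At $\langle2,3\mid1\mid1,2\rangle$, agent $m$ receives $o_2$ by (ii) and (iv). So 2 receives $o_1$.

At $\langle2,3\mid1,3\mid1,2\rangle$, strategy-proofness gives $o_1$ to $m$ by (iii) and to 2 by (v). This is impossible.

Finally, let $n\in\{3,4\}$. The mechanism $\varphi$ is anonymous by its definition, and it is neither TTC nor the no-trade mechanism. It is also onto. By the proof of Proposition 1, every matching arises from a graph of disjoint edges, every 3-cycle from a cyclic triangle, and every 4-cycle from a graph with that cycle of favorites and no diagonals. ∎
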